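# HYPERSPECTRAL TARGET DETECTION FROM INCOHERENT PROJECTIONS: THE EXACT WORST-CASE COST OF UNKNOWN SNR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for the compressive detection of nonequiprobable spectral targets have been proved for a MAP detector that is told the signal strength at every pixel. This paper determines the cost of not knowing these nonnegative strengths when the dictionary, the priors and the Gaussian background are known. For any sensing system whose whitened target signatures lie on distinct rays, the cost in the worst case over priors is an explicit amplitude factor $\kappa$. With amplitudes larger by $(1+\epsilon)\kappa$, a penalized correlation detector attains the MAP error up to a constant that depends only on $\kappa$ and $\epsilon$, however many targets there are. With any factor below $\kappa$, there are skewed priors and two-valued strengths for which every detector is polynomially worse than MAP, even if it pools all pixels. For $m$ targets and $K\gg\log m$ Gaussian projections, the largest cost is asymptotically 6 dB, or 3 dB for nonnegative spectra. For fixed $K\ge2$ and a fixed dictionary with no collinear pair, the optimal high-SNR decay, averaged over the projections, loses exactly one measurement.

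***Index Terms*—** Hyperspectral imaging, Target detection, False Discovery Rate, Unknown signal strength, Lower bounds

## 1. HYPERSPECTRAL TARGET DETECTION WITH UNKNOWN SNR

Illumination and material abundance change across a hyperspectral scene, so the same target appears with a different strength at each pixel. Targets also differ greatly in how often they occur. Krishnamurthy, Raginsky and Willett [1] incorporated both effects into a model of detection from $K$ incoherent projections. They bounded the positive False Discovery Rate (pFDR) of the maximum a posteriori (MAP) detector by a quantity of order $\alpha_{\min}^{-K}$, where $\alpha_{\min}$ is the smallest strength in the scene.

That detector uses the strength $\alpha_i$ of each pixel to weigh the data against the priors. For unknown strengths, [1] substitutes an estimate and evaluates the result experimentally. We ask how far the guarantees can be extended to this case by any method.

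The answer is a geometric constant $\kappa$ of the sensing system. Theorem 1 shows that multiplying the amplitudes by slightly more than $\kappa$ compensates, up to a constant factor in the error, for not knowing them. Theorem 2 shows that no factor below $\kappa$ does so for all priors. Theorem 3 shows that under Gaussian projections the rate $\alpha_{\min}^{-K}$ becomes unattainable, and that the optimal rate is $\alpha_{\min}^{-(K-1)}$.

### 1.1. Previous investigations

The dictionary detection bounds of [1], and of its journal version [2], concern the detector that knows the strengths. They build on Haupt et al. [3], to whom [1] also attributes its strength estimate. Maximizing the likelihood over an unknown amplitude gives the classical generalized likelihood ratio test (GLRT) [4], and penalizing a universal score by the log prior goes back at least to Csiszár [5]. Our detector combines these two ideas.

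Comparing an uninformed detector with an informed one is the subject of universal decoding. Results such as [6], and the recent Gaussian results of [7], concern ensembles of random codebooks, whereas a spectral dictionary is fixed and may be highly correlated. The closest work is the competitive minimax theory of Feder and Merhav [8], whose ratio criterion we use, and the work of Erez and Feder [9] and Shayevitz and Feder [10] on fixed signal sets in unknown linear Gaussian channels. The last of these measures loss in terms of signal power, as we do. These analyses are at the level of error exponents, where pairwise errors determine the performance of a fixed signal set.

Pairwise analysis cannot give a sharp result that is uniform in the size of the dictionary. For example, with $m$ equiprobable orthonormal signals the MAP error becomes small near $\alpha^2=2\log m$, while the sum of pairwise errors becomes small only near $4\log m$. Theorem 1 compares with the actual MAP error, at every SNR and for every prior. To our knowledge, neither this uniform comparison nor the exact worst-case cost over priors was known. The proof uses the Gaussian interpolation method of Slepian, Gordon and Kahane [11, 12, 13]. The loss of one dimension in Theorem 3 is analogous to the loss of degrees of freedom in noncoherent communication [14].

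## 2. PROBLEM SETUP

As in [1], pixel $i\in\{1,\dots,M\}$ yields $z_i=\Phi(\alpha_i f^{(J_i)}+b_i)+n_i$. The background $b_i\sim\mathcal N(\mu_b,\Sigma_b)$ and the sensor noise $n_i\sim\mathcal N(0,\sigma^2I)$ have known statistics. Subtracting $\Phi\mu_b$ and whitening gives

$$y_i=\alpha_i x_{J_i}+w_i,\qquad x_j=Af^{(j)},\tag{1}$$

where

- $A=(\Phi\Sigma_b\Phi^T+\sigma^2I)^{-1/2}\Phi\in\mathbb R^{K\times N}$ is known,
- $\mathcal D=\{f^{(1)},\dots,f^{(m)}\}$ is a known dictionary of $m\ge2$ distinct unit vectors,
- the labels $J_i$ are i.i.d. with known probabilities $p_j>0$, the largest being $p_{\max}$,
- $\alpha_i\ge0$ is the strength at pixel $i$, and
- the $w_i\sim\mathcal N(0,I)$ are independent of each other and of the labels.

We call $x_j$ the *signature* of target $j$, and write $r_j=\|x_j\|$ and $u_j=x_j/r_j$. Throughout, the signatures are nonzero and the directions $u_j$ are distinct. The matrix $A$ is fixed and otherwise arbitrary unless it is declared to be Gaussian. In particular, the background need not be weak.

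A detector outputs labels $\hat J_1,\dots,\hat J_M$. It is *blind* if it does not use the strengths, and *pixelwise* if it applies the same rule to each pixel separately. The benchmark is the error of the MAP rule that knows the strength,

$$P^*(\alpha)=1-\int\max_j\,p_j\,g(y-\alpha x_j)\,dy,$$

where $g$ is the standard Gaussian density.

Call $c>0$ *sufficient* if there is a constant $C$ such that, for every prior and every $M$, some blind detector satisfies

$$\sum_{i=1}^M\mathbb P(\hat J_i\ne J_i)\le C\sum_{i=1}^M P^*(\alpha_i/c)\quad\text{for all }\alpha_1,\dots,\alpha_M\ge0.$$

The *cost of unknown SNR* is the infimum of the sufficient factors.

Following [1], the hypothesis $J_i=j$ is rejected when $\hat J_i\neq j$. If $R$ counts these rejections and $V$ counts the false ones, then $\mathrm{pFDR}^{(j)}=\mathbb E[V/R\mid R>0]$ [15]. We set it to zero if $R=0$ almost surely.

## 3. TARGET DETECTION APPROACH AND ITS LIMITS

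An informed detector has to tell $x_j$ from $x_\ell$. A blind detector has to tell it from every nonnegative multiple of $x_\ell$. The largest ratio between the two distances is

$$\kappa=\max_{j\ne\ell}\frac{\|x_j-x_\ell\|}{\min_{s\ge0}\|x_j-sx_\ell\|}\in[1,\infty).\tag{2}$$

For $\lambda\ge1$, consider the blind pixelwise rule

$$\hat J_i=\arg\max_j\left\{\tfrac12\langle y_i,u_j\rangle_+^2+\lambda\log p_j\right\},\tag{3}$$

where $t_+=\max(t,0)$ and ties are broken in any fixed way. It needs $m$ inner products per pixel, as the MAP rule does. For $\lambda=1$ it is the GLRT weighted by the priors. Let $P_\lambda(\alpha)$ be its error probability at strength $\alpha$.

**Theorem 1:** Let $0<\epsilon\le1$ and $\lambda=(1+\epsilon/7)^2$. For every prior, every $\alpha\ge0$ and every $\alpha'\ge(1+\epsilon)\kappa\alpha$,

$$P_\lambda(\alpha')\le120\,\kappa^2\epsilon^{-3/2}\,P^*(\alpha).\tag{4}$$

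All proofs are in the appendix. For a given $\kappa$, the constant does not depend on $m$, $K$, $N$, the priors or the minimum distance in the dictionary. We have not optimized it. The next theorem shows that the amplitude factor cannot be reduced.

**Theorem 2:** Fix the signatures and let $0<c<\kappa$. There is a $\tau>0$ such that, for every sufficiently small $\delta>0$, there are a prior with $\delta\le1-p_{\max}\le2\delta$ and a distribution $\nu$ on at most two strengths with the following property. If the $\alpha_i$ are drawn i.i.d. from $\nu$, independently of labels and noise, then for every $M$, every blind detector and every pixel $i$,

$$\mathbb P(\hat J_i\ne J_i)\ge\delta/4,\qquad\text{whereas}\qquad\mathbb E\,P^*(\alpha_i/c)\le5\,\delta^{1+\tau}.\tag{5}$$

The detector may know $\nu$ and use all $M$ observations.

Together, Theorems 1 and 2 show that **the cost of unknown SNR is exactly $\kappa$**.

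The lower bound uses both features introduced in [1]. With equal priors and signatures of equal norm, the MAP rule does not involve the strength. If all pixels share one strength, it can be estimated consistently as $M\to\infty$ from $\mathbb E\|y_i\|^2=K+\alpha^2\sum_jp_jr_j^2$. When priors and strengths both vary, a rare target can be masked by the few pixels at which a common target has an atypical strength.

Both theorems carry over to false discovery rates.

**Proposition 1:** For any pixelwise detector and any fixed strengths,

$$\mathrm{pFDR}^{(j)}\le\frac{\max_i\mathbb P(\hat J_i\ne J_i)}{1-p_j}.\tag{6}$$

If the strengths are instead i.i.d., and $P_e=\mathbb P(\hat J_1\ne J_1)$, then $\Pi=\sum_j(1-p_j)\,\mathrm{pFDR}^{(j)}$ satisfies

$$\tfrac12\min\{P_e,\,1-p_{\max}\}\le\Pi\le2P_e.\tag{7}$$

By (4) and (6), the rule (3) with $\lambda=(1+\epsilon/7)^2$ achieves

$$\max_j\mathrm{pFDR}^{(j)}\le\frac{120\,\kappa^2\epsilon^{-3/2}}{1-p_{\max}}\;P^*\!\left(\frac{\alpha_{\min}}{(1+\epsilon)\kappa}\right)$$

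without knowing even $\alpha_{\min}$. Conversely, in the scenes of Theorem 2 every blind pixelwise detector has $\Pi\ge\delta/8$, while the MAP detector at strengths $\alpha_i/c$ has $\Pi\le10\delta^{1+\tau}$.

We now specialize to the design of [1]. By *Gaussian projections* we mean model (1) with the entries of $A$ i.i.d. $\mathcal N(0,1/K)$, drawn independently of the scene and known to the detector. This is the whitened model that [1] uses for weak backgrounds, and it is exact when $\Sigma_b=0$. Let $d_{\max}=\max_{j\neq\ell}\|f^{(j)}-f^{(\ell)}\|^2$, and define

$$\kappa_{\mathcal D}^2=\begin{cases}(1-d_{\max}/4)^{-1},&d_{\max}\le2,\\ d_{\max},&d_{\max}\ge2.\end{cases}\tag{8}$$

**Proposition 2:** Let $0<\eta<1$ and suppose that $t=\big(\sqrt2+\sqrt{2\log(m^2/\eta)}\big)/\sqrt K<1$. Under Gaussian projections, with probability at least $1-\eta$,

$$\frac{1-t}{1+t}\,\kappa_{\mathcal D}\le\kappa\le\frac{1+t}{1-t}\,\kappa_{\mathcal D}.$$

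For $K\gg\log m$, the cost is therefore set by the *least* similar pair of targets, whereas the bound of [1] depends on the most similar pair. We always have $\kappa_{\mathcal D}^2\le4$, or 6 dB, with equality when the dictionary contains an antipodal pair. Nonnegative spectra have $\kappa_{\mathcal D}^2\le2$, or 3 dB, with equality when two spectra have disjoint supports.

For fixed $K$, the projections occasionally place two signatures on nearly the same ray. This event determines the average performance at high SNR.

**Theorem 3:** Consider Gaussian projections with $K\ge2$. Let $\theta_{j\ell}$ be the angle between $f^{(j)}$ and $f^{(\ell)}$, and suppose that $d_*=\min_{j\ne\ell}\sin^2\theta_{j\ell}>0$.

(a) If all strengths are at least $\alpha>0$, the rule (3) with $\lambda=1$ satisfies

$$\max_j\mathbb E_A\,\mathrm{pFDR}^{(j)}\le\frac{\sum_{j\ne\ell}\sqrt{p_jp_\ell}}{1-p_{\max}}\left(1+\frac{\alpha^2d_*}{4K}\right)^{-(K-1)/2}.$$

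(b) There is a $c_0>0$, depending only on $K$, $\mathcal D$ and the prior, with the following property. For every $\alpha\ge1$, every $M$ and every blind detector, some strengths $\alpha_1,\dots,\alpha_M\in[\alpha,2\alpha]$ give

$$\max_j\mathbb E_A\,\mathrm{pFDR}^{(j)}\ge c_0\,\alpha^{-(K-1)}.$$

Part (b) also holds if the average over $A$ is taken before conditioning on $R>0$.

Thus no blind detector attains the rate $\alpha_{\min}^{-K}$ of [1], even when every strength is known to within a factor of two. One additional measurement restores that rate.

## 4. EXAMPLES

### 4.1. The plug-in detector

For unknown strengths, [1] inserts $\hat\alpha_i=\sqrt{\|y_i\|^2-K}$ into the MAP rule. For fixed $K\ge2$, this detector has an error floor under Gaussian projections.

Take two targets at an angle $\theta\in(0,\pi)$, with target 1 present. As $\alpha\to\infty$, we have $y/\alpha\to x_1$ and $\hat\alpha/\alpha\to r_1$. The cost that the rule assigns to label $\ell$, divided by $\alpha^2$, tends to $\frac12r_1^2\|u_1-x_\ell\|^2$. The rule therefore errs in the limit whenever

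$$\|u_1-x_2\|<\|u_1-x_1\|.\tag{9}$$

This is a nonempty open set of signatures, so it has positive probability. Write $x_2=\cos\theta\,x_1+\sin\theta\,\xi$, with $\xi\sim\mathcal N(0,I/K)$ independent of $x_1$. Then

$$\|u_1-x_2\|^2-\|u_1-x_1\|^2=-2\theta\langle u_1-x_1,\xi\rangle+O(\theta^2),$$

so the probability of (9) tends to $1/2$ as $\theta\to0$. The same holds for target 2. By Theorem 3(a), the rule (3) with $\lambda=1$ has no such floor.

### 4.2. A strong colored background

For general sensing matrices the cost can be far above 6 dB. Let $\Phi$ keep the first two bands, and take $\sigma=1$, $\Sigma_b=(B-1)e_2e_2^T$ with $B\ge1$, $f^{(1)}=e_1$ and $f^{(2)}=(e_1+e_2)/\sqrt2$. Then $x_1=(1,0)$ and $x_2=(1,B^{-1/2})/\sqrt2$.

The signatures stay at distance at least $1-1/\sqrt2$, so the informed detector tolerates any $B$. However, $x_2$ is at distance $(2B)^{-1/2}$ from the ray through $x_1$, which gives $\kappa\ge(\sqrt2-1)\sqrt B$.

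## 5. CONCLUSION

In the worst case over priors, the cost of unknown and inhomogeneous strengths is the amplitude factor (2). A detector with the complexity of the MAP rule approaches this factor with a constant that does not grow with the dictionary, and pooling pixels cannot improve the factor. The lower bound uses highly skewed priors, so a particular prior may allow a smaller loss. Like [1], we have assumed that the labels are spatially independent.

## APPENDIX

We begin with three consequences of (2). The distance $\rho$ from $u_j$ to the ray through $u_\ell$ is symmetric in $j,\ell$ and satisfies $0<\rho\le\|u_j-u_\ell\|$. Also $r_\ell\rho\le\|x_j-x_\ell\|\le\kappa r_j\rho$. Hence, for $j\ne\ell$ and $a,s\ge0$,

$$r_\ell\le\kappa r_j,\qquad\|x_j-x_\ell\|\le\kappa r_j\|u_j-u_\ell\|,\qquad a\|x_j-x_\ell\|\le\kappa\|ax_j-sx_\ell\|.\tag{10}$$

Let $w\sim\mathcal N(0,I)$. We say that a point $Z'$ with label $\ell$ *beats* a point $Z$ with label $j$ if

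$$\langle w,Z'-Z\rangle\ge\tfrac12\|Z'-Z\|^2+\log(p_j/p_\ell).\tag{11}$$

Equivalently, $p_\ell\,g(y-Z')\ge p_j\,g(y-Z)$ at $y=Z+w$. A point written as $Z_k$, $sx_k$ or $\beta u_k$ has label $k$.

For a configuration $Z=(Z_k)_{k\in T}$ in $\mathbb R^K$, with $T\subseteq\{1,\dots,m\}$, put $G_k(y)=p_kg(y-Z_k)$ and

$$\mathrm{err}_j(Z)=\mathbb P(Z_\ell\text{ beats }Z_j\text{ for some }\ell\in T\setminus\{j\}),\qquad\mathcal B(Z)=\int\Big(\sum_{k\in T}G_k-\max_{k\in T}G_k\Big).$$

Thus $\mathcal B(Z)$ is the smallest $p$-weighted error of any classifier for $Z$, and $\mathcal B((\alpha x_k)_{k\le m})=P^*(\alpha)$.

**Lemma 1:** Let $Y,Z$ be configurations indexed by $T$, and let $S\subseteq T$. Suppose that $\|Z_j-Z_\ell\|\le\|Y_j-Y_\ell\|$ when $j,\ell\in S$. Suppose that for all other pairs $j\neq\ell$ we have $Z_j\ne Z_\ell$ and $\|Z_j-Z_\ell\|\ge\|Y_j-Y_\ell\|$. Then

$$\sum_{j\in T\setminus S}p_j\,\mathrm{err}_j(Z)\le\mathcal B(Y).$$

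*Proof.* For $q\ge2$ and $W\in(0,\infty)^T$, let

$$F(W)=\sum_{j\in T\setminus S}W_j+\|W_S\|_q-\|W\|_q,$$

where $W_S$ is the restriction of $W$ to $S$. Norms and maxima over the empty set are zero. For $j\ne\ell$, the mixed derivative is

$$F_{j\ell}=(q-1)(W_jW_\ell)^{q-1}\left(\|W\|_q^{1-2q}-\|W_S\|_q^{1-2q}\right)$$

if $j,\ell\in S$, and it is the same expression without the last term otherwise. So $F_{j\ell}\le0$ for pairs in $S$, and $F_{j\ell}\ge0$ for the other pairs. Since $F$ is homogeneous of degree one, $\sum_\ell W_\ell F_{j\ell}=0$.

Put $X_k(t)=(\sqrt{1-t}\,Y_k,\sqrt t\,Z_k)$ and $W_k(t)=p_k\exp(\langle\xi,X_k(t)\rangle-\|X_k(t)\|^2/2)$, where $\xi$ is standard Gaussian in $\mathbb R^{2K}$. The quantities $W_jF_j$ and $W_jW_\ell F_{j\ell}$ are bounded in absolute value by a constant times $\sum_kW_k$, so Gaussian integration by parts applies. For $0<t<1$ it gives

$$\begin{aligned}\frac{d}{dt}\mathbb EF(W(t))&=\frac12\sum_{j,\ell}\big(\langle Z_j,Z_\ell\rangle-\langle Y_j,Y_\ell\rangle\big)\,\mathbb E[W_jW_\ell F_{j\ell}]\\&=-\frac14\sum_{j\ne\ell}\big(\|Z_j-Z_\ell\|^2-\|Y_j-Y_\ell\|^2\big)\,\mathbb E[W_jW_\ell F_{j\ell}]\le0.\end{aligned}$$

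The second equality uses $\sum_\ell W_\ell F_{j\ell}=0$. Compare $t=1$ with $t=0$, bound $\|W_S\|_q$ by $\sum_{k\in S}W_k$ at $t=0$, and let $q\to\infty$. With $G_k$ formed from $Z$, we obtain

$$\int\Big(\sum_{j\in T\setminus S}G_j+\max_{k\in S}G_k-\max_{k\in T}G_k\Big)\le\mathcal B(Y).$$

Ties involving an index outside $S$ form a null set. Off that set, the integrand is at least $\sum_{j\in T\setminus S}G_j\,\mathbb I\{G_j<\max_kG_k\}$, whose integral is $\sum_{j\in T\setminus S}p_j\,\mathrm{err}_j(Z)$. ∎

**Lemma 2:** Let $\alpha\ge0$, $a>0$ and $a\ge\kappa\alpha$.

(a) For each fixed $s\ge0$,
$$\sum_jp_j\,\mathbb P(sx_\ell\text{ beats }ax_j\text{ for some }\ell\ne j)\le4P^*(\alpha).$$

(b) For all large $s$ simultaneously,
$$\sum_jp_j\,\mathbb P(sx_\ell\text{ beats }ax_j\text{ for some }\ell\ne j\text{ and some }s\ge\kappa a)\le4P^*(\alpha).$$

*Proof.* A uniformly random subset $S$ of the labels contains a given $\ell$ and omits a given $j\neq\ell$ with probability $1/4$. It therefore suffices to fix $S$, restrict to $j\notin S$ and $\ell\in S$, and prove each bound without the factor 4. We may assume that $S$ and its complement are nonempty. Let $Y_k=\alpha x_k$.

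(a) Put $Z_k=sx_k$ for $k\in S$ and $Z_k=ax_k$ otherwise. By (10), any two points that are not both indexed by $S$ are distinct and at least as far apart as in $Y$. If $s\le\alpha$, distances within $S$ are no larger than in $Y$, and Lemma 1 applies. If $s>\alpha$, they are larger, and Lemma 1 applies with the empty set in place of $S$.

(b) Use the same configuration with $s=\kappa a\ge\alpha$. Lemma 1 with the empty set gives

$$\sum_{k=1}^mp_k\,\mathrm{err}_k(Z)\le P^*(\alpha).\tag{12}$$

Let $H=\max_{j\notin S}G_j$. For $\ell\in S$, let $\bar G_\ell(y)=\max_{s\ge\kappa a}p_\ell\,g(y-sx_\ell)$ and $U_\ell=\{G_\ell<H\le\bar G_\ell\}$.

Suppose that $sx_\ell$ beats $ax_j$ for some $s\ge\kappa a$. Either some other $Z_k$ beats $Z_j$, or $G_j$ is strictly the largest of the $G_k$ at $y=ax_j+w$, in which case $y\in U_\ell$. The sets on which different $G_j$ are strictly largest are disjoint. So the restricted sum is at most

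$$\sum_{j\notin S}p_j\,\mathrm{err}_j(Z)+\sum_{\ell\in S}\int_{U_\ell}H.$$

In view of (12), it remains to prove the first inequality in

$$\int_{U_\ell}H\le\int_{\{H>G_\ell\}}G_\ell\le p_\ell\,\mathrm{err}_\ell(Z).\tag{13}$$

We prove it on each line $y=Z_\ell+z+tu_\ell$ with $z\perp u_\ell$. There $G_\ell=De^{-t^2/2}$, where $D=p_\ell\,g(z)$. Also $\bar G_\ell=G_\ell$ for $t\le0$, and $\bar G_\ell=D$ for $t\ge0$. For $j\notin S$, (10) gives

$$\langle Z_j-Z_\ell,u_\ell\rangle\le ar_j-\kappa ar_\ell\le0.$$

Hence each $G_j/G_\ell$, and therefore $H/G_\ell$, is nonincreasing in $t$.

Suppose that the line meets $U_\ell$. It can do so only at positive $t$. Let $t_0\ge0$ be the infimum of such $t$. By continuity $H(t_0)\le D$, so for $t\ge t_0$,

$$H(t)\le De^{-(t^2-t_0^2)/2}\le De^{-(t-t_0)^2/2}.$$

The line thus contributes at most $D\sqrt{\pi/2}$ to the first integral in (13). By monotonicity, $H>G_\ell$ for all $t\le0$, so it contributes at least $D\sqrt{\pi/2}$ to the second. ∎

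**Proof of Theorem 1:** Since $P_\lambda$ is continuous, we may assume $\alpha'>0$. Put $\zeta=\epsilon/7$, so that $\lambda=(1+\zeta)^2$. Convexity and $(8/7)^5<2$ give $(1+\zeta)^5\le1+\epsilon$. Hence $a=\alpha'/\lambda$ satisfies

$$a\ge(1+\zeta)^3\kappa\alpha.\tag{14}$$

Let $y=\lambda ax_j+w$, and suppose that (3) outputs $\ell\ne j$. Let $\lambda sx_\ell$ be the point nearest to $y$ on the ray through $x_\ell$, and put

$$v=sx_\ell-ax_j,\qquad L=\log(p_j/p_\ell).$$

The squared distance from $y$ to the ray through $x_k$ is $\|y\|^2-\langle y,u_k\rangle_+^2$. It equals $\|w-\lambda v\|^2$ for $k=\ell$, and is at most $\|w\|^2$ for $k=j$. Thus $\frac12\|w-\lambda v\|^2+\lambda L\le\frac12\|w\|^2$, that is,

$$\langle w,v\rangle\ge\tfrac\lambda2\|v\|^2+L.\tag{15}$$

We divide these errors into three cases.

*Case 1: $s\ge\kappa a$.* By (15), $sx_\ell$ beats $ax_j$. This is the event in Lemma 2(b).

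*Case 2: $s<\kappa a$ and $\|v\|\ge\zeta ar_\ell/(2\kappa)$.* Let $n_0=\lceil\sqrt2\,\kappa^2\zeta^{-3/2}\rceil$, and consider the grid $\{k\kappa a/n_0:0\le k\le n_0\}$. We claim that $s'x_\ell$ beats $ax_j$ for some grid point $s'$.

If $s=0$, this follows from (15). If $s>0$, then $y-\lambda sx_\ell\perp u_\ell$, so $\langle w,u_\ell\rangle=\lambda\langle v,u_\ell\rangle$. Round $s$ up or down to a neighboring grid point $s'$, choosing the direction so that $h=(s'-s)r_\ell$ satisfies $h\langle v,u_\ell\rangle\ge0$. Then

$$|h|\le\kappa ar_\ell/n_0\le\sqrt{2\zeta}\,\|v\|\le\sqrt{\lambda-1}\,\|v\|.$$

For $v'=s'x_\ell-ax_j=v+hu_\ell$, inequality (15) gives

$$\langle w,v'\rangle-\tfrac12\|v'\|^2\ge L+\tfrac{\lambda-1}2\|v\|^2+(\lambda-1)h\langle v,u_\ell\rangle-\tfrac12h^2\ge L,$$

which proves the claim.

The grid point $\kappa a$ is covered by Lemma 2(b), and the other $n_0$ points by Lemma 2(a). So Cases 1 and 2 together contribute at most $(4n_0+4)P^*(\alpha)$ to the error probability.

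*Case 3: $\|v\|<\zeta ar_\ell/(2\kappa)$.* Put $\beta_0=sr_\ell$. By (10),

$$|\beta_0-ar_j|\le\|v\|\le\zeta ar_j,\qquad|\beta_0-ar_\ell|\le\|v\|+a\|x_j-x_\ell\|\le(1+\kappa)\|v\|\le\zeta ar_\ell.\tag{16}$$

In particular $\beta_0>0$, so $\langle y,u_\ell\rangle=\lambda\beta_0$. Convexity of $t\mapsto t_+^2/2$ gives

$$\lambda L\le\tfrac12\langle y,u_\ell\rangle_+^2-\tfrac12\langle y,u_j\rangle_+^2\le\lambda\beta_0\langle y,u_\ell-u_j\rangle.$$

Round $\beta_0$ to a neighboring integer power $\beta$ of $1+\zeta$, upward if $L\ge0$ and downward otherwise. Then $\langle y,u_\ell-u_j\rangle\ge L/\beta$. By (16) and the inequality $(1-\zeta)(1+\zeta)^2>1$, both $j$ and $\ell$ belong to

$$T_\beta=\left\{k:(1+\zeta)^{-3}<\frac{\beta}{ar_k}\le(1+\zeta)^2\right\}.$$

In particular $\beta\le\lambda ar_j$, and therefore

$$\langle w,u_\ell-u_j\rangle=\langle y,u_\ell-u_j\rangle+\tfrac{\lambda ar_j}2\|u_\ell-u_j\|^2\ge\tfrac L\beta+\tfrac\beta2\|u_\ell-u_j\|^2.$$

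This says that $\beta u_\ell$ beats $\beta u_j$.

For $k,k'\in T_\beta$, (10) and (14) give $\beta\|u_k-u_{k'}\|\ge\alpha\|x_k-x_{k'}\|$. Let $\pi_k$ be the conditional error, given label $k$, of a MAP rule for the full dictionary at strength $\alpha$. Lemma 1 with $S=\emptyset$ yields

$$\sum_{j\in T_\beta}p_j\,\mathrm{err}_j\big((\beta u_k)_{k\in T_\beta}\big)\le\mathcal B\big((\alpha x_k)_{k\in T_\beta}\big)\le\sum_{k\in T_\beta}p_k\pi_k.$$

The last inequality holds because the full MAP rule is one possible classifier for the smaller configuration. Each label lies in exactly five of the sets $T_\beta$. Summing over $\beta$ shows that Case 3 contributes at most $5P^*(\alpha)$.

The total is at most $(4n_0+9)P^*(\alpha)$. Finally,

$$4n_0+9\le4\sqrt2\cdot7^{3/2}\kappa^2\epsilon^{-3/2}+13\le120\,\kappa^2\epsilon^{-3/2}.\qquad∎$$

**Proof of Theorem 2:** Choose $j\ne\ell$ and $s_0\ge0$ that attain (2), and let $\gamma=\kappa/c>1$. Define $\Delta$, $a$ and $\omega$ by

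$$\delta=e^{-\gamma\Delta^2/2},\qquad a\|x_j-s_0x_\ell\|=\Delta,\qquad\omega=\delta e^{\Delta^2/2}=\delta^{(\gamma-1)/\gamma}.$$

Set $p_j=\delta$. If $m>2$, divide mass $\delta^2$ equally among the labels other than $j$ and $\ell$. Give the remaining mass to $\ell$. Let $\nu$ select the strength $s_0a$ with probability $\omega$, and the strength $a$ otherwise. For small $\delta$ we have $p_\ell\ge1/2$ and $\omega\le1/2$.

*Blind detectors.* The pixels are independent, so the other observations carry no information about $J_i$. The joint density of $(J_i,y_i)$ is at least $\frac\delta2g(y-ax_j)$ at label $j$, and at least $\frac\omega2g(y-s_0ax_\ell)$ at label $\ell$. Every blind detector therefore has error at least

$$\frac\delta2\int\min\left\{g(y-ax_j),\;e^{\Delta^2/2}g(y-s_0ax_\ell)\right\}dy.$$

The first term is the smaller one on a half-space whose boundary passes through $ax_j$. So the integral is at least $1/2$, and the error is at least $\delta/4$.

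*The informed detector.* Always answering $\ell$ shows that $P^*(s_0a/c)\le2\delta$. At strength $a/c$, the means of classes $j$ and $\ell$ are $\gamma\Delta$ apart. Separate them by the perpendicular hyperplane at distance $(\gamma-1)\Delta/2$ from the mean of $j$, and never output the other labels. The Gaussian tail bound gives

$$P^*(a/c)\le\delta e^{-(\gamma-1)^2\Delta^2/8}+e^{-(\gamma+1)^2\Delta^2/8}+\delta^2=2\delta^{1+(\gamma-1)^2/(4\gamma)}+\delta^2.$$

Hence $\mathbb EP^*(\alpha_i/c)\le2\delta\omega+P^*(a/c)\le5\delta^{1+\tau}$, where

$$\tau=\min\left\{\frac{\gamma-1}{\gamma},\;\frac{(\gamma-1)^2}{4\gamma}\right\}.\qquad∎$$

**Proof of Proposition 1:** Condition on the set of rejected pixels. By independence, $\mathrm{pFDR}^{(j)}$ is a convex combination of the probabilities $\mathbb P(J_i=j\mid\hat J_i\ne j)$, as observed in [1, 15]. For i.i.d. strengths these probabilities are all equal.

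For one pixel, put $q_j=1-p_j$, $a_j=\mathbb P(J=j,\hat J\ne j)$ and $c_j=\mathbb P(J\ne j,\hat J=j)\le q_j$. The conditional probability is $a_j/(a_j+q_j-c_j)$, and

$$\tfrac12\min\{a_j,q_j\}\le\frac{q_ja_j}{a_j+q_j-c_j}\le a_j+c_j.$$

The left inequality follows by dropping $c_j$. The right one is equivalent to $a_j^2+c_j(q_j-c_j)\ge0$.

Now (6) follows because $a_j+c_j\le\mathbb P(\hat J\ne J)$. For (7), sum over $j$ and use $\sum_ja_j=\sum_jc_j=P_e$ and $q_j\ge1-p_{\max}$. ∎

**Proof of Proposition 2:** Take two unit vectors at squared distance $d$. The squared distance from one to the ray through the other is $d(1-d/4)$ if $d\le2$, and is 1 otherwise. The ratio in (2) is increasing in $d$, so for the unprojected dictionary it has maximum $\kappa_{\mathcal D}$.

The singular values of a $K\times2$ standard Gaussian matrix lie within $\sqrt2+u$ of $\sqrt K$ with probability at least $1-2e^{-u^2/2}$ [16]. Apply this with $u=\sqrt{2\log(m^2/\eta)}$ to a two-dimensional subspace containing each pair of targets. With probability at least $1-\eta$, the matrix $A$ multiplies all lengths in all these subspaces by factors in $[1-t,1+t]$. This bounds both the numerator and the denominator in (2). ∎

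**Proof of Theorem 3:** For $j\ne\ell$, write $x_j=\cos\theta_{j\ell}\,x_\ell+\sin\theta_{j\ell}\,\xi$, where $\xi\sim\mathcal N(0,I/K)$ is independent of $x_\ell$.

(a) Fix $A$, and let $\Delta_{j\ell}$ be $\alpha$ times the distance from $x_j$ to the line through $x_\ell$. The derivation of (15) is valid for $\lambda=1$ and $a=\alpha_i$. An error from $j$ to $\ell$ thus gives a vector $v$ in the span of $x_j$ and $x_\ell$ with

$$\|v\|\ge\Delta_{j\ell},\qquad\langle w,v\rangle\ge\tfrac12\|v\|^2+L.$$

Let $\bar w$ be the projection of $w$ onto that plane. If $\Delta_{j\ell}^2/4+L>0$, then

$$\|\bar w\|^2\ge\left(\frac{\|v\|}2+\frac L{\|v\|}\right)^2\ge\frac{\Delta_{j\ell}^2}4+L.$$

Since $\|\bar w\|^2\sim\chi^2_2$, the error has conditional probability at most $e^{-\Delta_{j\ell}^2/8-L/2}$. This bound is trivial if $\Delta_{j\ell}^2/4+L\le0$. At every pixel, the error probability given $A$ is therefore at most

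$$\sum_{j\ne\ell}\sqrt{p_jp_\ell}\,e^{-\Delta_{j\ell}^2/8}.$$

Apply (6) and average over $A$, using $\Delta_{j\ell}^2\sim\alpha^2\sin^2\theta_{j\ell}\,\chi^2_{K-1}/K$.

(b) Draw the strengths independently and uniformly from $[\alpha,2\alpha]$. Given $A$, the pixels are independent. Fix $j\neq\ell$, and consider the event

$$1\le\|x_\ell\|\le2,\qquad x_j=sx_\ell+z\quad\text{with}\quad1\le s\le\tfrac32,\quad z\perp x_\ell,\quad\|z\|\le1/\alpha.$$

The pair $(x_j,x_\ell)$ has a continuous positive density. For $\alpha\ge1$, the event lies in a fixed compact set and has volume proportional to $\alpha^{-(K-1)}$. So its probability is at least $c_1\alpha^{-(K-1)}$, where $c_1>0$ depends only on $K$ and $\theta_{j\ell}$.

On this event, every $t\in[\alpha,4\alpha/3]$ satisfies $st\in[\alpha,2\alpha]$ and $\|tx_j-stx_\ell\|\le4/3$. The densities of $y_i$ given labels $j$ and $\ell$ are, respectively, at least

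$$\frac1\alpha\int_\alpha^{4\alpha/3}g(y-tx_j)\,dt\qquad\text{and}\qquad\frac1\alpha\int_\alpha^{4\alpha/3}g(y-stx_\ell)\,dt.$$

The integral of their minimum is at least $\frac23Q(2/3)$, where $Q$ is the standard Gaussian tail function. Hence the expected fraction of misclassified pixels is at least

$$\tfrac23\,Q(2/3)\min\{p_j,p_\ell\}\,c_1\,\alpha^{-(K-1)}.$$

The same lower bound then holds for some deterministic choice of the strengths.

Under either convention for averaging over $A$, the pFDR of a target is at least $\mathbb E[V]/M$. Summing $V$ over the $m$ targets counts the misclassified pixels, so some target has pFDR at least $1/m$ times the displayed quantity. ∎
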